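# A Short Proof of the IDIL Error Bound and the Premises It Needs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An Internet advertising campaign consists of sub-campaigns that share a budget and influence one another. The IDIL algorithm of Nuara et al. learns their responses with Gaussian Processes (GPs), and its main guarantee bounds the gap between the optimal revenue and the estimated one. In this paper, we derive that bound, with the same constants, from a single chain of inequalities. We use the four premises on which the original proof relies: bounded i.i.d. daily ratios, Gaussian errors at the clairvoyant solution, optimality of IDIL against that solution, and nonnegative impressions. We show that the GP hypothesis implies neither the second nor the third premise, and that the bound is false under that hypothesis alone. We also give a corrected bound for finitely many allocations, a correctly learned interdependence graph, and independent GP posteriors with Lipschitz means.

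## KEYWORDS

Internet Advertising, Gaussian Processes, Bid/Budget Optimization

## 1 INTRODUCTION

Advertisers spread their money over search, social, and display channels, and the ads shown on one channel change the traffic on the others. Bids and daily budgets must therefore be chosen jointly, from estimates built on limited data. Nuara et al. [7] address this task with the IDIL algorithm. Their Theorem 5.2 states that, with high probability, the clairvoyant revenue exceeds the revenue predicted by IDIL by at most an explicit amount. We ask how little is needed to prove this guarantee.

*Related work.* The only proof of the bound that we know is the original one [7]. It splits the error of $N$ sub-campaigns into $3N+1$ terms, applies a GP confidence bound three times per sub-campaign, and combines the results through two levels of union bounds. The device we use instead, replacing an unknown quantity by an upper confidence bound, is standard in bandit problems [2, 9]. Nuara et al. [8] apply it to campaigns without interdependence. It is also known that the maximum of a GP calls for uniform confidence bounds rather than pointwise ones [9, 11]. Finally, our corrected bound borrows two ideas from the optimization of function networks: conditioning on one node at a time, as in Astudillo and Frazier [1], and propagating errors through Lipschitz constants, as in Kusakawa et al. [5] and Sussex et al. [10]. Kudva and Paulson [4] give related Bayesian regret bounds.

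*Original contributions.* We prove the bound of [7] without decomposing the error (Theorem 4.2). The tail inequalities are the same as in [7], but each is applied once per estimate. The rest follows from the monotonicity of a product of nonnegative factors.

Our assumptions are those used in the original *proof*, which are more than the original *statement* lists. We do not prove the statement under its GP hypothesis alone, because in that form it is false (Theorem 4.1). For impression functions actually drawn from GPs, we prove a corrected bound under finiteness, independence, and Lipschitz assumptions and a correct graph (Theorem 4.3).

## 2 OPTIMIZATION PROBLEM

We recall the stationary model of [7]. There are $N$ sub-campaigns $C_1,\dots,C_N$. An allocation $\boldsymbol a=(a_1,\dots,a_N)$ gives each $C_j$ a bid/daily budget pair $a_j$, and $\mathcal A$ is the set of feasible allocations. Sub-campaign $C_j$ has a click-through rate $w_j\in[0,1]$, a value per click $v_j\in[0,V]$, and an expected number of impressions $n_j(a_j,u_j)$. Here $V$ is the $v^{(\max)}$ of [7], and $u_j$ is the *influence index*.

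The interdependence graph is acyclic, with adjacency matrix $D=\{d_{ij}\}$ and topologically ordered vertices. Writing $p_j:=v_jw_j$, the steady-state indices and the revenue are:

$$u_j=\sum_{i<j}d_{ij}\,n_i(a_i,u_i),\qquad R(\boldsymbol a)=\sum_{j=1}^N p_j\,n_j(a_j,u_j).\tag{1}$$

The clairvoyant solution $(\boldsymbol a^*,\boldsymbol u^*)$ consists of a maximizer of $R$ over $\mathcal A$ and its indices.

## 3 THE IDIL ALGORITHM

From a dataset $Z$ covering $\tau$ days, IDIL computes a matrix $\hat D$, averages $\hat w_j$ and $\hat v_j$ of daily ratios, and a GP estimate $\hat n_j$ with standard deviation $\hat\sigma_j$. Let $\hat p_j:=\hat v_j\hat w_j$. Substituting these estimates in Equation (1) gives indices $\hat u_j$ and a revenue $\hat R$. IDIL returns a maximizer $\hat{\boldsymbol a}^*$ of $\hat R$ over $\mathcal A$. As in [7], we take this maximization to be exact.

**Definition 1** ([7]). *The total error is $E_\tau:=R(\boldsymbol a^*)-\hat R(\hat{\boldsymbol a}^*)$.*

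Let $\hat n^{(\max)}$ and $\hat\sigma^{(\max)}$ be the suprema of $\hat n_j$ and $\hat\sigma_j$ over all sub-campaigns and inputs. Fix $\delta\in(0,1)$ and set:

$$\varepsilon:=\sqrt{\frac1{2\tau}\log\frac{6N}{\delta}},\qquad s:=\hat\sigma^{(\max)}\sqrt{2\log\frac{3N}{2\delta}}.$$

Theorem 5.2 of [7] asserts that, if every $n_j$ is distributed as a GP, then $E_\tau\le B_\tau$ with probability at least $1-\delta$, where:

$$B_\tau:=2NV\varepsilon\left(\hat n^{(\max)}+\hat\sigma^{(\max)}\sqrt{2\log\frac{3N}{\delta}}\right)+NVs.$$

Let $m_j:=n_j(a_j^*,u_j^*)$ and $\hat m_j:=\hat n_j(a_j^*,u_j^*)$ be the true and the estimated impressions at the clairvoyant solution. The proof in [7] relies on the following premises.

- **(A1)** Each $\hat w_j$ is the average of $\tau$ i.i.d. variables in $[0,1]$ with mean $w_j$. Each $\hat v_j$ is the average of $\tau$ i.i.d. variables in $[0,V]$ with mean $v_j$. This is used in Equations (5) and (6) of [7].
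- **(A2)** For each $j$, $m_j-\hat m_j=\hat\sigma_j(a_j^*,u_j^*)\,X_j$ with $X_j\sim\mathcal N(0,1)$. This is used whenever Equation (7) of [7] is evaluated at the clairvoyant solution.
- **(A3)** $\sum_j\hat p_j\hat m_j\le\hat R(\hat{\boldsymbol a}^*)$. This is the step $E_4\le0$ of [7].
- **(A4)** For each $j$, $\max\{m_j,\hat m_j\}\ge0$. The bounds on $E_{1j}$ and $E_{2j}$ in [7] tacitly use the stronger condition $m_j\ge0$.

No independence between different estimates is required. Premise (A2) holds when the $n_j$ are fixed unknown functions and the Gaussian error bars are exact at every fixed input. Premise (A3) holds when $D=\hat D=0$. It also holds if the indices are optimized as free variables, which is how the proof in [7] treats them.

## 4 THEORETICAL PROPERTIES OF THE IDIL ALGORITHM

We use three classical facts.

- An average $\hat\mu$ of $\tau$ i.i.d. variables in $[0,c]$ with mean $\mu$ satisfies $\mathbb P(\mu-\hat\mu>ct)\le e^{-2\tau t^2}$ for $t\ge0$, and so does the opposite deviation (Hoeffding [3]).
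- If $X\sim\mathcal N(0,1)$, then $\mathbb P(X>t)\le\frac12e^{-t^2/2}$ for $t\ge0$.
- The maximum of $M$ independent standard Gaussians, divided by $\sqrt{2\log M}$, tends to $1$ in probability [6]. This is needed only for Theorem 4.1.

We begin by showing that (A2) and (A3) cannot be omitted.

**Theorem 4.1.** *Fix $\delta\in(0,1)$. There are two sequences of instances in which every $n_j$ is drawn from a GP known to the learner, $\hat D=D$, (A1) holds, (A4) holds with probability tending to $1$, and, respectively:*

1. *$N=1$, (A3) holds, and $\mathbb P(E_\tau>B_\tau)\to1$;*
2. *$N=2$, (A2) holds, and $\mathbb P(E_\tau>B_\tau)\to1/2$.*

In the first sequence, the clairvoyant bid depends on the sample path and favors inputs that the learner underestimates. In the second, an upstream error shifts the influence index of a downstream sub-campaign.

*Proof.* In both constructions $V=1$ and the daily ratios are deterministic, so that $\hat p_j=p_j$.

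(1) Take $p_1=1$, a single budget, and bids in $[1,M]$. At each integer bid $k$, let $n_1=\log M+\theta_k$, where the $\theta_k$ are independent standard Gaussians. Interpolate linearly between integer bids. Each integer bid is observed $r$ times with independent $\mathcal N(0,1)$ noise, where $r\ge1$ is fixed and $\tau=rM$.

The posterior means $\hat\theta_k$ are independent $\mathcal N(0,\frac r{r+1})$ variables, and $\hat\sigma^{(\max)}=(r+1)^{-1/2}$. Both $n_1$ and $\hat n_1$ attain their maxima at integer bids. Hence, as $M\to\infty$:

$$\frac{E_\tau}{\sqrt{2\log M}}=\frac{\max_k\theta_k-\max_k\hat\theta_k}{\sqrt{2\log M}}\longrightarrow1-\sqrt{\frac r{r+1}}>0$$

in probability. The first term of $B_\tau$ is of order $\log M/\sqrt M$ in probability, and the second is constant. Thus $\mathbb P(E_\tau>B_\tau)\to1$. Premise (A3) holds because there is no interdependence, and (A4) holds whenever $\theta_1\ge-\log M$.

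(2) Take a single allocation, $d_{12}=1$, $p_1=0$, and $p_2=1$. Let $n_1\equiv\tau+\theta$ with $\theta\sim\mathcal N(0,1)$, observed $\tau$ times with independent $\mathcal N(0,\tau)$ noise. Let $n_2(a,u)=\tau\,\Phi(u-\tau)$, where $\Phi$ is the standard Gaussian distribution function. This is a GP with zero kernel, so $\hat n_2=n_2$ and $\hat\sigma_2=0$.

The posterior mean $\hat\theta$ and the error $\theta-\hat\theta$ are independent $\mathcal N(0,\frac12)$ variables. Hence (A2) holds, and (A4) holds whenever $\theta\ge-\tau$. Since $u_2=\tau+\theta$ and $\hat u_2=\tau+\hat\theta$, we have:

$$E_\tau/\tau=\Phi(\theta)-\Phi(\hat\theta).$$

The law of this variable does not depend on $\tau$, has no atom at $0$, and gives mass $1/2$ to the positive numbers. Moreover, $\hat n^{(\max)}\le\tau+|\hat\theta|$ and $\hat\sigma^{(\max)}=1/\sqrt2$, so $B_\tau/\tau\to0$ in probability. Thus $\mathbb P(E_\tau>B_\tau)\to1/2$. □

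With the premises in place, we can prove the bound of [7].

**Theorem 4.2.** *Assume (A1) and (A2). There is an event of probability at least $1-\delta$ on which (A3) and (A4) imply $E_\tau\le B_\tau$. In particular, if all four premises hold almost surely, then $\mathbb P(E_\tau\le B_\tau)\ge1-\delta$.*

The idea is to replace the true impressions by their upper confidence bound first, so that only one factor remains to be estimated.

*Proof.* By (A1), (A2), and the two tail bounds, each of the $3N$ inequalities

$$w_j\le\hat w_j+\varepsilon,\qquad v_j\le\hat v_j+V\varepsilon,\qquad m_j\le\hat m_j+s$$

fails with probability at most $\delta/(3N)$. Suppose that none fails. Then $p_j\le v_j\hat w_j+V\varepsilon\le\hat p_j+2V\varepsilon$, and $\hat m_j+s\ge0$ by (A4). Therefore:

$$p_jm_j\;\le\;(\hat p_j+2V\varepsilon)(\hat m_j+s)\;\le\;\hat p_j\hat m_j+2V\varepsilon\big(\hat n^{(\max)}+s\big)+Vs.$$

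Summing over $j$ and using (A3) gives $E_\tau\le2NV\varepsilon(\hat n^{(\max)}+s)+NVs\le B_\tau$. □

When the estimates $\hat m_j$ are nonnegative, the same event gives:

$$p_jm_j\le p_j\hat m_j+Vs\le\hat p_j\hat m_j+2V\varepsilon\,\hat n^{(\max)}+Vs.$$

In that case, the product of $\varepsilon$ and $\hat\sigma^{(\max)}$ can be deleted from $B_\tau$.

It remains to see what survives without (A2)–(A4). Theorem 4.1 suggests that a valid bound must account for the number of allocations and for the sensitivity to the influence index. Given $L\ge0$, define $\kappa_N,\dots,\kappa_1$ recursively by $\kappa_i:=1+L\sum_{j>i}d_{ij}\kappa_j$. Let $\bar n$ be the supremum of $|\hat n_j|$ over all sub-campaigns and inputs.

**Theorem 4.3.** *Assume (A1), that $\mathcal A$ is a fixed finite set, and that $\hat D=D$. Assume that, given $Z$, the $n_j$ are independent GPs with continuous paths, means $\hat n_j$, and standard deviations $\hat\sigma_j$. Assume also that every $\hat n_j$ is $L$-Lipschitz in $u\in\mathbb R$, where $L$ may depend on $Z$. Then, with probability at least $1-\delta$:*

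$$|E_\tau|\le2NV\varepsilon\,\bar n+V\hat\sigma^{(\max)}\|\boldsymbol\kappa\|_2\sqrt{2\log\frac{3\cdot2^N|\mathcal A|}{\delta}}.$$

This bound is at most $B_\tau$ whenever the $\hat n_j$ are nonnegative and

$$\|\boldsymbol\kappa\|_2^2\,\log\frac{3\cdot2^N|\mathcal A|}{\delta}\le N^2\log\frac{3N}{2\delta}.$$

For instance, the last inequality holds for $\delta=0.05$ and $14$ sub-campaigns without interdependence, each with at most $150$ bid/budget pairs.

*Proof.* Condition on $Z$ and fix $\boldsymbol a\in\mathcal A$, with true indices $u_j$ and estimated indices $\hat u_j$. Define:

$$\xi_j:=n_j(a_j,u_j)-\hat n_j(a_j,u_j),\qquad\Delta_j:=n_j(a_j,u_j)-\hat n_j(a_j,\hat u_j).$$

Since $u_j-\hat u_j=\sum_{i<j}d_{ij}\Delta_i$, we have $|\Delta_j|\le|\xi_j|+L\sum_{i<j}d_{ij}|\Delta_i|$. Multiply by $\kappa_j$ and sum over $j$. The double sum equals $\sum_i(\kappa_i-1)|\Delta_i|$, so:

$$\sum_j|\Delta_j|\le S:=\sum_j\kappa_j|\xi_j|.$$

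The functions $n_1,\dots,n_{j-1}$ determine $u_j$ and $\xi_1,\dots,\xi_{j-1}$. Given these functions, $\xi_j$ is a centered Gaussian with standard deviation at most $\hat\sigma^{(\max)}$. Put $\rho:=\hat\sigma^{(\max)}\|\boldsymbol\kappa\|_2$. Using $e^{|x|}\le e^x+e^{-x}$ and integrating out $n_N,\dots,n_1$ in turn, we obtain, for every $\lambda>0$:

$$\mathbb E\big[e^{\lambda S}\mid Z\big]\le2^Ne^{\lambda^2\rho^2/2}.$$

Let $t:=\rho\sqrt{2\log(3\cdot2^N|\mathcal A|/\delta)}$. Markov's inequality with $\lambda=t/\rho^2$ gives $\mathbb P(S>t\mid Z)\le\delta/(3|\mathcal A|)$. If $\rho=0$, this holds because $S=0$ almost surely. Hence $S\le t$ for all $\boldsymbol a\in\mathcal A$, except with probability $\delta/3$.

By Hoeffding's inequality, $|w_j-\hat w_j|\le\varepsilon$ and $|v_j-\hat v_j|\le V\varepsilon$ for all $j$, except with probability $4N\cdot\delta/(6N)=2\delta/3$. Outside these two exceptional events, $|p_j-\hat p_j|\le2V\varepsilon$, and every allocation satisfies:

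$$|R(\boldsymbol a)-\hat R(\boldsymbol a)|=\Big|\sum_j\big[p_j\Delta_j+(p_j-\hat p_j)\,\hat n_j(a_j,\hat u_j)\big]\Big|\le Vt+2NV\varepsilon\,\bar n.$$

The maxima of $R$ and $\hat R$ thus differ by at most the same amount, and their difference is $E_\tau$. □

## 5 CONCLUSIONS AND FUTURE WORKS

Under the premises of its original proof, the error bound of IDIL follows from one union bound and one chain of inequalities. Under the GP hypothesis alone, the bound fails. For finitely many allocations, a correct graph, and independent posteriors with Lipschitz means, Theorem 4.3 replaces it. Extending that theorem to continuous bids and to an incorrectly learned graph is left for future work.
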